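# The Number of Knots in Curve Clustering using B-Splines

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Curves are often clustered by applying *k*-means to their B-spline coefficients. We ask how close this procedure can come to the best $L^2$ partition of the curves when its $K$ knots are chosen as well as possible, knowing the law of the curves. The curves are mean-square continuous, have variance at most one at each time, and are projected on the splines without measurement error. For any fixed degree $d\ge1$ and number of clusters $k\ge2$, we prove that the worst-case excess of within-cluster variance is of exact order $K^{-2/5}$. The lower bound rests on an overshoot inequality for B-spline coefficients, valid for all knots. If the distance between coefficients is replaced by the $L^2$ distance between fitted splines, the worst-case excess does not tend to zero.

*Key words:* B-splines, clustering, functional data, Gibbs phenomenon, *k*-means, knot selection

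## 1. Introduction

When the observations of a study are curves, a common way of sorting them into groups is the procedure of Abraham *et al.* (2003). Each curve is fitted by a regression spline, and *k*-means is run on the vectors of B-spline coefficients. These authors studied the convergence of the centres for fixed knots, as measurements and curves accumulate. The limit depends on the knots, and the splines were introduced in order to have few coefficients. This raises two questions. How many knots are needed for the partition to be almost as good as the best partition of the curves themselves? And is it a handicap to compare coefficients instead of fitted curves?

The usual reasoning is to take enough knots to approximate the curves, and to correct the distance by the Gram matrix of the basis, since B-splines are not orthogonal (Rossi *et al.*, 2004; Tarpey, 2007). This reasoning needs a bound on the smoothness of the curves. There are results on *k*-means in Hilbert spaces (Biau *et al.*, 2008), on bases of growing size (Yamamoto & Terada, 2024) and on projections adapted to the data (Delaigle *et al.*, 2019). The sensitivity of the clusters to the knots has also been observed in simulations (Iorio *et al.*, 2016). However, we know of no result on the number of knots that the procedure requires.

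We answer both questions for mean-square continuous curves with variance at most one, projected without error. For fixed $d\ge1$ and $k\ge2$, a number of knots of order $\varepsilon^{-5/2}$, placed according to the law of the curves, brings the within-cluster variance within $\varepsilon$ of its minimum. This order is necessary in the worst case. With the Gram correction, no number of knots gives such a guarantee.

The closest quantitative work concerns feature selection. Cohen *et al.* (2015) showed that $O(k/\varepsilon^2)$ reweighted coordinates preserve the *k*-means criterion up to relative error $\varepsilon$. In our problem, coefficients can be neither discarded nor reweighted, and each of them depends on all the knots. The main point of the paper is that this costs a factor $1/\varepsilon$, whatever the knots. A selection bound of order $\varepsilon^{-2}$ would lead to $\varepsilon^{-3}$ knots, so we also need a finer selection bound, for additive error.

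Section 2 presents a working example. Section 3 describes the problem and the choice of knots. The results are stated in section 4, and section 5 returns to the example. Section 6 is a discussion. The main proofs are in the appendix.

## 2. An oscillating example

Let $J$ be uniform on $\{1,\dots,k\}$, let $Y$ be an independent symmetric sign, and let $\omega$ be a positive integer. Consider the curves

$$G(t)=\frac{J}{10k}+0.9\,Y\cos(2\pi\omega t),\qquad 0\le t\le1. \tag{1}$$

They differ slightly in level and strongly in phase, and $\operatorname{var}G(t)\le1$. Grouping them by phase removes $0.405$ from the total variance. Grouping them by level removes less than $0.001$.

When $\omega$ is much larger than the number of knots, no spline resembles these curves. It is nevertheless possible to cluster them well from their coefficients, with a number of knots that does not depend on $\omega$.

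## 3. Description of the problem

### 3.1. Spline coefficients

Fix a degree $d\ge1$. For knots $0<\xi_1<\dots<\xi_K<1$, let $B_1,\dots,B_p$, with $p=K+d+1$, be the usual B-splines of degree $d$ on $[0,1]$. The end knots are repeated $d+1$ times and $\sum_lB_l=1$. We write $h_l$ for the length of the support of $B_l$, so that $\sum_lh_l=d+1$.

We work in $L^2[0,1]$ with Lebesgue measure. Let $\lambda_1,\dots,\lambda_p$ be the splines such that $\int\lambda_lB_j=\delta_{lj}$. The orthogonal projection of $f$ on the spline space has coefficients

$$\beta_l(f)=\int_0^1\lambda_l(t)f(t)\,dt .$$

These are the limits of the least-squares coefficients when the measurement times are uniformly distributed and their number tends to infinity. For a random curve $G$, we put $\beta=(\beta_1(G),\dots,\beta_p(G))$.

### 3.2. Partitions and their excess

A *labelling* is a measurable map $\pi$ from the probability space to $\{1,\dots,k\}$. For a square-integrable random element $X$ of a Hilbert space, define the within-cluster variance and the *excess* by

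$$W_X(\pi)=E\|X-E(X\mid\pi)\|^2,\qquad e_X(\pi)=W_X(\pi)-\inf_\rho W_X(\rho).$$

An *output* of the procedure is a labelling $\pi$ which is a function of $\beta$ and satisfies $e_\beta(\pi)=0$, for the Euclidean norm of $\mathbb R^p$. In other words, each curve is sent to a nearest centre in an optimal set of centres for $\beta$. Optimal sets exist but need not be unique, and our statements cover all of them.

We judge an output by $e_G(\pi)$, its excess as a partition of the original curves in $L^2[0,1]$.

### 3.3. Outline of the choice of knots

The knots are chosen in three steps. (i) At most $R$ times are selected, so that clustering the values of the curves at these times is almost as good as clustering the curves. (ii) At each selected time we place $L$ very short adjacent intervals. (iii) We put $d+1$ knots close to each end point of these intervals.

The coefficients of the short intervals repeat the selected values. Those of the long intervals in between are unwanted, but they form a fraction of order $1/L$ of the whole.

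## 4. Exact order of the excess

We first consider the selection of times, then the effect of the unwanted coefficients, and finally the complete procedure. We make two assumptions.

(A1) The process $G$ is jointly measurable, and $t\mapsto G(t)$ is continuous from $[0,1]$ into the space of square-integrable random variables.

(A2) $\operatorname{var}G(t)\le1$ for all $t$.

Given (A1), assumption (A2) only fixes the unit of measurement. Any finite sample of continuous curves, with its empirical law, satisfies (A1).

**Proposition 1**
*Assume (A1) and (A2), and let $R$ be a power of two. There are $q\le R$ distinct times $t_i\in(0,1)$ such that $X=R^{-1/2}(G(t_1),\dots,G(t_q))$ satisfies*

$$e_G(\pi)\le 2e_X(\pi)+CkR^{-2/3}$$

*for every labelling $\pi$, where $C$ is an absolute constant.*

This auxiliary result is proved in appendix 1. It gives the construction of section 3.3 an excess of order $R^{-2/3}+R/K$. One might hope to remove the second term. A coefficient averages the curve, which lowers its variance, but it can also overshoot, as in the Gibbs phenomenon for splines (Richards, 1991). Well-chosen knots might balance the two effects. The next result shows that they cannot do so for curves with Brownian increments.

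**Proposition 2**
*For every $d\ge1$ there is $c_d>0$ such that, for all knots and all $l$,*

$$-\int_0^1\!\!\int_0^1|s-t|\,\lambda_l(s)\lambda_l(t)\,ds\,dt\ \ge\ c_d\,h_l .$$

The proof is in appendix 2. To interpret the inequality, note that the $l$th coefficient of an affine function is its value at the time $t_l^*=\int t\lambda_l(t)\,dt$. Brownian motion has variance $t_l^*$ at this time. Proposition 2 says that its $l$th coefficient has variance at least $t_l^*+c_dh_l/2$. Thus every coefficient overshoots, for every choice of knots.

**Theorem 1**
*Let $d\ge1$, $k\ge2$ and $K\ge1$.*

*(i) For every $G$ satisfying (A1) and (A2), there is a sequence of at most $K$ knots for which every output $\pi$ satisfies*
$$e_G(\pi)\le C_d\,k^{3/5}K^{-2/5}.$$

*(ii) There is a $G$ with infinitely differentiable paths, satisfying (A1) and (A2), such that for every sequence of at most $K$ knots, every output $\pi$ satisfies*
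$$e_G(\pi)\ge c_{d,k}\,K^{-2/5}.$$

*The positive constants depend only on their subscripts.*

The proof is in appendix 3. In the law built for (ii), a small group of curves can be classified correctly only if almost all of $R$ equal cells of $[0,1]$ contain a knot. Failing this costs an excess of order $R^{-2/3}$. If almost all cells do contain a knot, the overshoot gives a wrong partition an advantage of order $R/K$. The two quantities agree when $R$ is of order $K^{3/5}$.

## 5. Clustering the oscillating example

By theorem 1(i), suitable knots give the curves (1) an excess of at most $C_dk^{3/5}K^{-2/5}$, whatever $\omega$. Consider now the procedure with the Gram correction, that is, *k*-means applied in $L^2$ to the projected curves.

**Proposition 3**
*Let $d\ge1$, $k\ge2$ and $K$ be given, and let $G$ be as in (1) with $\omega$ sufficiently large. For every sequence of at most $K$ knots, every output $\pi$ of the corrected procedure has $e_G(\pi)\ge0.4$.*

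*Proof.* Let $f(t)=\cos(2\pi\omega t)$, and let $s$ be a polynomial of degree at most $d$ on an interval $I$. Integration by parts and the equivalence of norms on polynomials give

$$\Big|\int_Isf\Big|\le C_d\min(|I|,\omega^{-1})\sup_I|s|\le C_d'\,\omega^{-1/2}\|s\|_{L^2(I)} .$$

Summing over the knot intervals, the projection of $f$ has norm at most $x=C_d'\{(K+1)/\omega\}^{1/2}$, whatever the knots.

For the projected curves, the partition by level has within-cluster variance at most $x^2$. Any other partition of the $2k$ curves into at most $k$ classes puts two different levels together. For small $x$, it therefore costs at least $\{(10k)^{-1}-2x\}^2/(4k)$. Hence, for large $\omega$, the output is the partition by level. Its excess is at least $0.4$ by section 2. $\square$

The Gram matrix gives almost no weight to a very short interval. The Euclidean distance weights it by its number of coefficients, which is why the uncorrected procedure can detect the phase.

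## 6. Discussion

The Euclidean distance between coefficients is usually regarded as an approximation to the distance between curves. Our results show that it also lets the knots act as a quadrature rule. This gives a guarantee without any bound on smoothness, and the Gram correction removes that guarantee.

Abraham *et al.* (2003) suggest two ways of stressing a period of time: placing knots in it, or weighting its coefficients. The two are not equivalent. If the coefficients of the long intervals may receive weight zero, we can take $L=1$ in section 3.3, and proposition 1 gives an excess of order $K^{-2/3}$. By theorem 1(ii), knots alone cannot guarantee this rate.

The results have limits. They concern the partition, and the spline centres need not be close to the mean curves of the clusters. The knots depend on the law of the curves and come in tight groups, so estimating the coefficients from noisy data would require dense measurements. The law in (ii) has bounded variance but is not uniformly bounded. We have not determined the order for uniformly bounded curves, nor the exact dependence on $k$.

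## Appendix

The following notation is used in all the proofs. Let $H$ be the Hilbert space of square-integrable random variables. Conditional expectation given $\pi$ is an orthogonal projection $P_\pi$ of $H$ of rank at most $k$, so its Hilbert–Schmidt norm is at most $\sqrt k$. We put

$$g_X(\pi)=E\|P_\pi X\|^2=\sum_{j=1}^k\frac{\|E X1_{\pi=j}\|^2}{P(\pi=j)},$$

with $0/0=0$. Then $W_X=E\|X\|^2-g_X$ and $e_X=\sup g_X-g_X$. The Euclidean norm is $|\cdot|$, and $\circ$ is the entrywise product of matrices. The constant $C$ may change from line to line. It is absolute in appendix 1, and afterwards depends only on $d$ unless stated otherwise.

### Appendix 1: Selection of the times

The first lemma says that two labellings which are nearly optimal for the same centres are close. It is related to the fact that optimal centres leave little mass near the boundaries of their cells (Levrard, 2018, proposition 4).

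**Lemma 1**
*Let $X$ be a square-integrable vector in $\mathbb R^q$, let $c_1,\dots,c_k\in\mathbb R^q$, and put $\Phi(\rho)=E|X|^2-E|X-c_\rho|^2$. If $\Phi(\pi)$ and $\Phi(\pi')$ are both at least $\sup g_X-\alpha$, then*

$$E|c_\pi-c_{\pi'}|^2\le12\{k\alpha(E|c_\pi|^2+E|c_{\pi'}|^2)\}^{1/2}+2\alpha .$$

*Proof.* For every labelling $\rho$,

$$g_X(\rho)-\Phi(\rho)=E|c_\rho-P_\rho X|^2=\sum_j\frac{|E(X-c_j)1_{\rho=j}|^2}{P(\rho=j)}. \tag{2}$$

Let $\varphi=|X-c_\pi|^2-|X-c_{\pi'}|^2$. Call $\rho$ a hybrid if it agrees at each point with $\pi$ or with $\pi'$. The best hybrid has value $\Phi(\pi)+E\varphi_+=\Phi(\pi')+E\varphi_-$, which is at most $\sup g_X$. Hence $E\varphi_\pm\le\alpha$. Every hybrid has $\Phi(\rho)\ge\Phi(\pi)-E\varphi_-$, so (2) is at most $2\alpha$ for all hybrids.

Put $p_j=P(\pi=j)+P(\pi'=j)$, and ignore labels with $p_j=0$. For $j\ne l$, let

$$A_{jl}=\{\pi=j,\ \pi'=l\},\qquad b_{jl}=E(X-c_j)1_{A_{jl}},\qquad b'_{jl}=E(X-c_l)1_{A_{jl}}.$$

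Form a hybrid by tossing an independent fair coin for each set $A_{jl}$. The vector $E(X-c_j)1_{\rho=j}$ then has total variance $\frac14\sum_{l\neq j}(|b_{jl}|^2+|b'_{lj}|^2)$, and $P(\rho=j)\le p_j$. Averaging (2) over the coins gives

$$\sum_{j\ne l}a_{jl}^2\le8\alpha,\qquad\text{where}\quad a_{jl}^2=\frac{|b_{jl}|^2}{p_j}+\frac{|b'_{jl}|^2}{p_l}.$$

On $A_{jl}$, with $v=c_l-c_j$, we have $\varphi=2\langle X-c_j,v\rangle-|v|^2=2\langle X-c_l,v\rangle+|v|^2$. Therefore

$$P(A_{jl})|v|^2\le2|v|\min(|b_{jl}|,|b'_{jl}|)+E|\varphi|1_{A_{jl}}\le2|v|\min(p_j,p_l)^{1/2}a_{jl}+E|\varphi|1_{A_{jl}} .$$

Sum over $j\ne l$ and apply the Cauchy–Schwarz inequality. The result follows because $\sum_{j\ne l}\min(p_j,p_l)|c_j-c_l|^2\le4k\sum_jp_j|c_j|^2$. $\square$

The times are selected by repeated halving with the Gram–Schmidt walk, as in the thinning method of Carrell *et al.* (2025). The device of appending a unit vector to each input of the walk is that of Harshaw *et al.* (2021).

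**Lemma 2**
*Let $X=(X_1,\dots,X_q)$ with $q\le m$ and $EX_i^2\le1/m$, and put $\varepsilon_m=km^{-2/3}$. There are signs $y_i=\pm1$ such that $\Delta(\pi)=\sum_iy_i\|P_\pi X_i\|_H^2$ satisfies, for every $\pi$,*

$$|\Delta(\pi)|\le C\{\varepsilon_m+\varepsilon_m^{3/4}e_X(\pi)^{1/4}\}.$$

*Proof.* Write $\varepsilon=\varepsilon_m$ and $\eta=m^{-1/3}$, so that $\varepsilon=k\eta^2$. Since $|\Delta|\le E|X|^2\le1$, we may suppose $\varepsilon\le1$. Let $\Sigma=EXX^\top$.

*Step 1: random signs.* For vectors $v_i$ of norm at most one, there are random signs such that $E\exp\langle u,\sum y_iv_i\rangle\le\exp(20\|u\|^2)$ for all $u$ (Bansal *et al.*, 2019). We take $v_i=2^{-1/2}(\mathbf e_i,\,mX_i\otimes X_i)$. Here $\mathbf e_i$ is the $i$th basis vector of $\mathbb R^q$, and the second component carries the Hilbert–Schmidt norm. Since $\Delta(\pi)=\sqrt2\,m^{-1}\langle(0,P_\pi),\sum y_iv_i\rangle$, for each fixed $\pi$ and $x>0$,

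$$\Pr\{|\Delta(\pi)|>C\sqrt{kx}/m\}\le2e^{-x}. \tag{3}$$

The Gram matrix of the $v_i$ is $\Gamma=(I+m^2\,\Sigma\circ\Sigma)/2$, and $z=\Gamma^{1/2}y$ satisfies the same exponential bound as $\sum y_iv_i$. For such a vector and a matrix $T\succeq0$, we have $\Pr\{z^\top Tz>C(\operatorname{tr}T+\|T\|x)\}\le e^{-x}$ (Hsu *et al.*, 2012). If $0\preceq Q\preceq\eta^{-1}\Sigma\circ\Sigma$, then $T=\Gamma^{-1/2}Q\Gamma^{-1/2}$ has trace at most $2\operatorname{tr}Q$ and operator norm at most $2/(\eta m^2)$. Thus

$$\Pr[\,y^\top Qy>C\{\operatorname{tr}Q+x/(\eta m^2)\}]\le e^{-x}. \tag{4}$$

*Step 2: types.* The ellipsoid $\mathcal E=\{E(Xu):\|u\|_H\le1\}$ has Gaussian width at most $(\operatorname{tr}\Sigma)^{1/2}\le1$. By Sudakov's inequality (Ledoux & Talagrand, 1991, theorem 3.18), it can be divided into at most $\exp(C/\eta^2)$ pieces of diameter at most $\eta$.

For an event $A$, let $c(A)=E(X\mid A)$. Call $A$ *null* if $P(A)=0$ or $P(A)|c(A)|^2\le\eta^2$. Otherwise, let $n$ be the integer with $2^{-n-1}<P(A)\le2^{-n}$. The *type* of $A$ then consists of $n$ and the piece of $\mathcal E$ that contains $2^{-(n+1)/2}c(A)$. Null events form one further type. Two non-null events of the same type satisfy

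$$P(A)\le2P(A'),\qquad P(A)|c(A)-c(A')|^2\le2\eta^2 . \tag{5}$$

Few values of $n$ occur. Let $F(s)$ be the average over $(0,s)$ of the decreasing rearrangement of $|X|$. If $n$ occurs, then $F^2\ge2^n\eta^2$ on $(2^{-n-2},2^{-n-1}]$. Hardy's inequality gives $\int_0^1F^2\le4$, so at most $16/\eta^2$ values occur.

The type of a labelling is the list of the types of its $k$ classes. There are at most $\exp(Ck/\eta^2)$ such types. In each, choose a reference labelling $\pi'$ whose excess is within $\varepsilon$ of the infimum over that type. Put $c_j=c(\{\pi'=j\})$ if this class is not null, and $c_j=0$ otherwise. Define

$$M=Ec_{\pi'}c_{\pi'}^\top,\qquad S=M(M+\eta I)^{-1}.$$

The matrix $M$ has rank at most $k$, and $M\preceq\Sigma$. Hence $\operatorname{tr}(S\circ\Sigma)\le k/m$, and $0\preceq S\circ\Sigma\preceq\eta^{-1}\Sigma\circ\Sigma$ by the Schur product theorem. Apply (3) and (4) with $x$ a large multiple of $k/\eta^2$. A union bound gives signs such that, for every reference labelling,

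$$|\Delta(\pi')|\le C\varepsilon,\qquad y^\top(S\circ\Sigma)y\le Ck/m. \tag{6}$$

*Step 3: an arbitrary labelling.* Let $\pi$ have reference $\pi'$. Put $Y=c_\pi$, $Y'=c_{\pi'}$ and $\alpha=e_X(\pi)+2\varepsilon\le3$. By (5) and the definition of null events,

$$E|Y-P_\pi X|^2\le2\varepsilon,\qquad E|Y'-P_{\pi'}X|^2\le\varepsilon,\qquad EYY^\top\preceq2M. \tag{7}$$

By (2) and (7), lemma 1 applies, and it gives $E|Y-Y'|^2\le C\sqrt{k\alpha}$.

Let $D=\operatorname{diag}(y)$. For any labelling $\rho$,

$$\Delta(\rho)=E\langle c_\rho,D(2X-c_\rho)\rangle+E\langle c_\rho-P_\rho X,\,D(c_\rho-P_\rho X)\rangle .$$

With $Z=Y-Y'$ and $U=2X-Y-Y'$, it follows that

$$|\Delta(\pi)-\Delta(\pi')|\le3\varepsilon+|E\langle Z,DU\rangle| .$$

The vector $Z$ lies in the range of $M$, on which the pseudo-inverses satisfy $S^+=I+\eta M^+$. Since $EZZ^\top\preceq6M$ and $k\eta=\sqrt{k\varepsilon}$,

$$EZ^\top S^+Z\le E|Z|^2+6k\eta\le C\sqrt{k\alpha}.$$

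Since $EUU^\top\preceq21\Sigma$, (6) gives $EU^\top DSDU\le21\,y^\top(S\circ\Sigma)y\le Ck/m$. By the Cauchy–Schwarz inequality,

$$|E\langle Z,DU\rangle|\le C(k\alpha)^{1/4}(k/m)^{1/2}=C\varepsilon^{3/4}\alpha^{1/4}.$$

Together with (6), this proves the lemma. $\square$

*Proof of proposition 1.* We may suppose $EG(t)=0$. Draw $R^2$ independent uniform times. The average of the operators $G(t_i)\otimes G(t_i)$ is at mean squared Hilbert–Schmidt distance at most $R^{-2}$ from $\int G(t)\otimes G(t)\,dt$. Fix distinct times for which the distance is at most $1/R$.

For $m=R^2,R^2/2,\dots,R$, we retain at most $m$ of these times. Write $g_m$ and $e_m$ for the criterion and the excess of the vector of retained values $G(t_i)/\sqrt m$. At the first level, $|g_{R^2}-g_G|\le\sqrt k/R$.

To pass from $m$ to $m/2$, apply lemma 2 and keep the smaller of the two sign classes. Then $g_{m/2}=g_m\pm\Delta$. Applying the lemma to $\pi$ and to a maximizing sequence of $g_m$ gives

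$$e_m(\pi)\le e_{m/2}(\pi)+C\varepsilon_m+C\varepsilon_m^{3/4}e_m(\pi)^{1/4}.$$

Let $\bar e=\max_me_m(\pi)$. Summing the geometric series and using Young's inequality,

$$\bar e\le e_R(\pi)+C\varepsilon_R+C\varepsilon_R^{3/4}\bar e^{1/4}\le e_R(\pi)+C'\varepsilon_R+\bar e/2 .$$

The proposition follows, since $e_G(\pi)\le\bar e+2\sqrt k/R$. $\square$

### Appendix 2: Overshoot of the coefficients

Let $H_{lj}$ be the length of the smallest interval containing the supports of $B_l$ and $B_j$. We use the following estimate of Passenbrunner & Shadrin (2014), which builds on Shadrin (2001). There are $C$ and $\gamma\in(0,1)$, depending only on $d$, such that the entries of the inverse Gram matrix of the B-splines satisfy $|a_{lj}|\le C\gamma^{|l-j|}/H_{lj}$ for all knots. (The form with the longest knot interval of that hull in place of $H_{lj}$ is equivalent, since the hull contains at most $|l-j|+d+1$ knot intervals.) As $\lambda_l=\sum_ja_{lj}B_j$, we obtain

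$$|\lambda_l|\le C\sum_j\frac{\gamma^{|l-j|}B_j}{H_{lj}},\qquad\sup|\lambda_l|\le\frac C{h_l},\qquad\int|\lambda_l|\le C. \tag{8}$$

*Proof of proposition 2.* Let $\Lambda(u)=\int_0^u\lambda_l$. Since $\sum_jB_j=1$, we have $\Lambda(1)=1$. Writing $|s-t|$ as the measure of the set of $u$ between $s$ and $t$ gives

$$-\iint|s-t|\,\lambda_l(s)\lambda_l(t)\,ds\,dt=2\int(\Lambda^2-\Lambda).$$

Let $N_2,\dots,N_p$ be the B-splines of degree $d-1$ with the same interior knots. They are non-negative and sum to one. For $j\ge2$, the function $T_j=\sum_{i\ge j}B_i$ goes from $0$ to $1$, and the differentiation formula for B-splines gives $T_j'=N_j/\int N_j$. Now $\int\lambda_lT_j=1_{l\ge j}$. Integrating by parts,

$$\int\Lambda N_j=1_{j>l}\int N_j .$$

Expanding the squares and using this identity, we find

$$\sum_{j=2}^p\int N_j\,(\Lambda-1_{j>l})^2=\int\Lambda^2-\sum_{j>l}\int N_j=\int(\Lambda^2-\Lambda).$$

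The left side is at least $1/16$ times the measure of $\{1/4\le\Lambda\le3/4\}$. By (8), $\Lambda$ goes from $0$ to $1$ with slope at most $C/h_l$, so this measure is at least $h_l/(2C)$. $\square$

We shall need the inequality for kernels that resemble $|s-t|$ only at short range. Divide $[0,1]$ into $R$ equal *cells*, and call a cell *empty* if its interior contains no knot.

**Lemma 3**
*There are $\eta\in(0,1/2)$ and $A\ge1$, depending only on $d$, with the following property. Let $F$ be a measurable kernel such that $0\le F(s,t)\le2|s-t|$ on $[0,1]^2$, and*

$$\big|F(s,t)-|s-t|\big|\le\eta|s-t|\qquad\text{when }R^{-2}\le|s-t|\le A/R .$$

*If $p\le\eta R^2$ and at most $\eta R$ cells are empty, then*

$$-\sum_l\iint F(s,t)\lambda_l(s)\lambda_l(t)\,ds\,dt\ge c_d .$$

*Proof.* For the kernel $|s-t|$, the sum is at least $c_d\sum h_l\ge2c_d$. We bound the effect of replacing this kernel by $F$.

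Choose a point $t_l$ in the support of $B_l$, and let $x\ge0$. Then $|s-t|1_{|s-t|>x}\le\phi(|s-t_l|)+\phi(|t-t_l|)$, where $\phi(u)=2u1_{u>x/2}$. On the support of $B_j$ we have $|t-t_l|\le H_{lj}$. So (8) gives

$$V(x):=\sum_l\iint_{|s-t|>x}|s-t|\,|\lambda_l(s)\lambda_l(t)|\,ds\,dt\le C\sum_{l,j}\gamma^{|l-j|}h_j1_{H_{lj}>x/2}. \tag{9}$$

In particular $V(0)\le C$. The effect of the replacement is therefore at most

$$CpR^{-2}+\eta V(0)+V(A/R)\le C\eta+V(A/R).$$

Let $J$ be an integer and $A=8(J+d+1)$, and take $x=A/R$ in (9). The pairs with $|l-j|>J$ contribute at most $C\gamma^J$. For any other contributing pair, the hull of the two supports consists of at most $J+d+1$ knot intervals. The longest of them, $I$, satisfies $|I|>4/R$ and $h_j\le(d+1)|I|$. Each $I$ arises from a number of pairs bounded in terms of $J$ and $d$.

A knot interval with $|I|>4/R$ contains at least $R|I|-2\ge R|I|/2$ empty cells. The total length of these intervals is thus at most $2\eta$. Hence $V(A/R)\le C\gamma^J+C_J\eta$. Taking $J$ large and then $\eta$ small makes the whole effect at most $c_d$. $\square$

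The last lemma imitates Brownian increments in a fixed finite dimension. It is a bounded, smooth version of the quasi-helices of Kahane (1981) and Assouad (1983). We use their idea of reusing a coordinate at widely separated scales.

**Lemma 4**
*For each $\eta\in(0,1)$ there are $b$ and $C_\eta$ such that, for all $0<\ell_0<\ell$, some infinitely differentiable map $w:\mathbb R\to\mathbb R^b$ satisfies $|w|\le C_\eta\sqrt\ell$ and*

$$|w(s)-w(t)|^2\le(1+\eta)|s-t|\quad\text{for all }s,t,$$
$$|w(s)-w(t)|^2\ge(1-\eta)|s-t|\quad\text{when }\ell_0\le|s-t|\le\ell .$$

*Proof.* For $\rho>1$ and an integer $b'$, define $w$ with values in $\mathbb C^{b'}$ by

$$w_a(t)=\sum_{n_0\le n\le n_1,\ n\equiv a\ (\mathrm{mod}\ b')}\rho^{-n/2}\exp(\mathrm i\rho^nt).$$

With $x=|s-t|>0$, the increment of the $n$th term has squared modulus $x\phi(\rho^nx)$, where $\phi(u)=4\sin^2(u/2)/u\le4e^{-|\log u|}$.

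As $\rho\downarrow1$, the Riemann sums $\log\rho\sum_{n\in\mathbb Z}\phi(\rho^nx)$ converge to $I=\int_0^\infty\phi(u)\,du/u>0$, uniformly in $x$. Fix $\rho$ such that the relative error is at most $\eta/3$.

The cross terms in $|w(s)-w(t)|^2/x$ are bounded in total by

$$2\sum_{j\ge1}\sum_{n\in\mathbb Z}\{\phi(\rho^nx)\phi(\rho^{n+jb'}x)\}^{1/2}\le C_\rho\sum_{j\ge1}\rho^{-jb'/4},$$

which is as small as we wish for large $b'$.

For $\ell_0\le x\le\ell$, the terms with $n\notin[n_0,n_1]$ contribute at most $C_\rho(\rho^{n_0}\ell+\rho^{-n_1}/\ell_0)$ to $\sum_n\phi(\rho^nx)$. We make this small by taking $n_1$ large, and $\rho^{n_0}\ell$ within a factor $\rho$ of a small constant depending on $\eta$. Then $|w|\le C_\rho\rho^{-n_0/2}\le C_\eta\sqrt\ell$. Finally, multiply $w$ by $(\log\rho/I)^{1/2}$ and put $b=2b'$. $\square$

### Appendix 3: Proof of theorem 1

*Proof of (i).* We may suppose $EG(t)=0$. Put $K'=K/\{2(d+1)\}$. As $e_G\le1$, we may also suppose $K'\ge k^{3/2}$. Let $R$ be the largest power of two not exceeding $(kK')^{3/5}$, and let $L=\lfloor K'/R\rfloor\ge1$. Take $t_1,\dots,t_q$ and $X$ from proposition 1.

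For small $\sigma>0$, the points $t_i+\nu\sigma$, $0\le\nu\le L$, cut $[0,1]$ into $qL$ short intervals and $q+1$ others. Put $d+1$ distinct knots within distance $\sigma'$ of each of these points. This uses at most $(d+1)R(L+1)\le K$ knots.

B-splines depend continuously on their knots in $L^2$ (Schumaker, 1981, chapter 4). As $\sigma'\to0$, they tend to the Bernstein polynomials of the intervals. The limiting Gram matrix is invertible, so the $\lambda_l$ tend in $L^2$ to the dual Bernstein polynomials. Each of these is supported by one interval, has integral one, and has $L^1$ norm at most $C$.

In the limit, every coefficient of $G$ therefore has norm at most $C$ in $H$. By (A1), as $\sigma\to0$, the $(d+1)L$ coefficients of the short intervals at $t_i$ tend to $G(t_i)$ in $H$. Choosing $\sigma$ and then $\sigma'$ small enough, we get

$$\sup_\pi\Big|\frac{g_\beta(\pi)}{(d+1)LR}-g_X(\pi)\Big|\le\frac{C(q+1)}{LR}+\frac1L\le\frac{C'}L .$$

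An output maximizes $g_\beta$, so $e_X(\pi)\le2C'/L$. Proposition 1 now gives $e_G(\pi)\le C(L^{-1}+kR^{-2/3})\le C_dk^{3/5}K^{-2/5}$. $\square$

*Proof of (ii).* We build a law depending on an integer $R$. We then show that an output whose excess is below a small multiple of $R^{-2/3}$ requires at least a constant times $R^{5/3}$ coefficients.

*Step 1: the law.* Take $\eta$ and $A$ from lemma 3, and let $\ell=A/R$. Let $w$ be the map of lemma 4, with accuracy $\eta/2$ and $\ell_0=R^{-2}$. Its dimension $b$ depends only on $d$. Put $r=2b$.

Three constants, depending only on $d$ and $k$, are chosen in this order: a large $D\ge3$, a small $\delta>0$ and a small $\alpha>0$. After that, $R$ is taken large. Put

$$\tau=\alpha R^{-1/3},\qquad\varepsilon=\sqrt{\tau/R}=\alpha^{1/2}R^{-2/3}.$$

Then $\tau^2=\alpha^{3/2}\varepsilon$, and $\varepsilon\le\tau\le1/4$ for large $R$.

Let $\psi\neq0$ be a smooth function with compact support in $(0,1)$, orthogonal to the polynomials of degree at most $d$, and with $|\psi|\le1$. A multiple of the $(d+1)$th derivative of a bump function will do. Put $\psi_\nu(t)=\psi(Rt-\nu+1)$ for $1\le\nu\le R$, and $\Psi=\sum_\nu\psi_\nu$. For $1\le a\le b$, define

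$$\theta_a(t)=2\pi at+\delta\ell^{-1/2}w_a(t),\qquad u_{2a-1}=\sqrt2\cos\theta_a,\qquad u_{2a}=\sqrt2\sin\theta_a .$$

Finally, let

$$f_0=1+\delta\Psi,\qquad f_i=\frac{(\|f_0\|^2-10\varepsilon)^{1/2}}{\|f_0u_i\|}\,f_0u_i\quad(1\le i\le r). \tag{10}$$

The functions $f_0,\dots,f_r$ are uniformly within $O(\delta+\varepsilon)$ of the orthonormal system $1,\sqrt2\cos2\pi at,\sqrt2\sin2\pi at$. In particular, $\sup|f_i|\le2$.

Let $Y_0,\dots,Y_r$ be symmetric signs and $\zeta_1,\dots,\zeta_R$ standard normal variables, all independent. Independently of them, $G$ is drawn from one of the following groups.

- The *cube*, of mass $1-\tau$: $G=\sum_{i=0}^rY_if_i$.
- The *noise*, of mass $\tau$: $G=N:=\tau^{-1/2}\sum_\nu\zeta_\nu\psi_\nu$.
- For $1\le j\le k-2$, a *constant*, of mass one: $G=jD$.

The masses add up to $k-1$. We leave them unnormalized, which multiplies all criteria by $k-1$. The paths are smooth, (A1) holds, and $\operatorname{var}G(t)$ is bounded in terms of $d$ and $k$. Dividing $G$ by a constant will therefore give (A2).

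The vertices of the cube and the constants are called *atoms*. Below, $\mathbb E$ denotes expectation over $\zeta$. For any function $T$ of $\zeta$, Bessel's inequality gives

$$\|\tau\,\mathbb E(NT)\|\le\varepsilon\,(\mathbb ET^2)^{1/2}. \tag{11}$$

Put $\kappa=\delta\|\psi\|^2\le1$. From now on, suppose that some knots with $p\le\eta R^2$ have an output $\pi$ such that

$$e_G(\pi)\le\kappa\eta\varepsilon/4. \tag{12}$$

*Step 2: the labels of the atoms.* Consider the limiting configuration in which $\tau=0$ and the $f_i$ are the orthonormal system above. We claim that its optimal partitions are exactly those that isolate each constant and split the cube according to one sign $Y_i$.

A class containing a constant and another atom costs at least $2^{-r-2}(D-\sqrt{r+1})^2$. For large $D$ this exceeds the total variance $r+1$ of the cube, so the constants are isolated. Splitting the cube into a set $V$ and its complement removes the variance $\sum_i(EY_i1_V)^2/\{P(V)P(V^c)\}$. By Bessel's inequality this is at most one, with equality exactly when $1_V$ is a non-constant affine function of the signs. Such a function, having only two values, depends on a single sign. This proves the claim.

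There are finitely many partitions of the atoms, so the others are suboptimal by a fixed amount. Since $\pi$ is a function of $G$, it does not split an atom. By (11), a class without atoms contributes at most $1/R$ to $g_G$. A class with atoms has mass bounded below, so its contribution is within $O(\delta+\tau)$ of the limiting one, with a constant depending on $d$ and $k$. Thus, for small $\delta$ and large $R$, (12) forces $\pi$ to induce one of the partitions in the claim.

After relabelling, there is an index $i$ such that classes 1 and 2 contain the half-cubes $Y_i=1$ and $Y_i=-1$, and class $j+2$ contains the constant $jD$.

*Step 3: the labels of the noise.* Let $\tau_j$ be the mass of the noise in class $j$, and $n_j$ the integral of $G$ over that part. Then $\sum\tau_j=\tau$ and $\|n_j\|\le\varepsilon$, and $n_j$ is orthogonal to constants. Put $\mu=(1-\tau)/2$. Classes 1 and 2 contribute to $g_G$ the amounts

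$$\frac{\|\pm\mu f_i+n_j\|^2}{\mu+\tau_j}=(\mu-\tau_j)\|f_i\|^2\pm2\langle f_i,n_j\rangle+O(\tau^2),$$

with an absolute constant in the remainder. Class $j+2$ contributes at most $(j^2D^2+\varepsilon^2)/(1+\tau_{j+2})\le j^2D^2-4\tau_{j+2}+\varepsilon^2$. As $\|f_i\|^2\le4$,

$$g_G(\pi)\le\sum_{j=1}^{k-2}j^2D^2+(1-2\tau)\|f_i\|^2+2\langle f_i,n_1-n_2\rangle+O(k\tau^2). \tag{13}$$

The same formula holds with equality for any labelling of this form that sends all the noise to classes 1 and 2.

Let $S=R^{-1/2}\sum_\nu\zeta_\nu$, a standard normal variable. Then $\tau\langle f_0,N\rangle=\kappa\varepsilon S$. Splitting the cube by $Y_0$ and the noise by the sign of $S$ shows that

$$\sup g_G\ge\sum_{j=1}^{k-2}j^2D^2+(1-2\tau)\|f_0\|^2+2\kappa\varepsilon\,\mathbb E|S|-O(k\tau^2). \tag{14}$$

Choose $\alpha$ so small that the remainders in (13) and (14) total at most $\kappa\eta\varepsilon/4$.

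Let $T=T(\zeta)$ be $1$, $-1$ or $0$ according as $\pi$ puts $N$ in class 1, in class 2 or elsewhere. Then $n_1-n_2=\tau\mathbb E(NT)$, which has norm at most $\varepsilon$. If $i\ge1$, then (10), (13) and (14) give $e_G(\pi)\ge5\varepsilon-4\varepsilon-\varepsilon/4$, contrary to (12). So $i=0$, and (12)–(14) give

$$\mathbb E(|S|-ST)\le\eta/4. \tag{15}$$

If cell $\nu$ is empty, then $\psi_\nu$ is orthogonal to all the splines, and $T$ does not depend on $\zeta_\nu$. If more than $\eta R$ cells were empty, we would have $\mathbb E(ST)\le\sqrt{1-\eta}\;\mathbb E|S|$. This contradicts (15), because $\mathbb E|S|>3/4$. Hence at most $\eta R$ cells are empty.

*Step 4: optimality for the coefficients.* Put $[f,f']=p^{-1}\sum_l\beta_l(f)\beta_l(f')$ and $|f|_\xi=[f,f]^{1/2}$. By (8), $|f|_\xi\le C\sup|f|$. We show that

$$|f_i|_\xi^2\le|f_0|_\xi^2+C\varepsilon\qquad(1\le i\le r). \tag{16}$$

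Let $m_j=\mu+\tau_j$, $j=1,2$, be the masses of the first two classes, and put $\chi=1/m_1+1/m_2$. The difference of their mean curves is

$$v=\mu\chi f_0+n_1/m_1-n_2/m_2 .$$

The variable $Z=[N,v]$ is a centred Gaussian function of $\zeta$. Let $s$ be its standard deviation, and suppose first that $s>0$. Since $\pi$ is optimal for $\beta$, it sends almost every curve to a nearest class mean for $|\cdot|_\xi$. So there is a threshold $z$ such that $T$ equals $T'=\operatorname{sign}(Z-z)$ almost surely on $\{T\ne0\}$. It follows that $|S|-ST'\le2(|S|-ST)$, and (15) gives $\mathbb E(ST')\ge1/2$.

Now $T'$ is a function of $Z$, and $(S,Z)$ is Gaussian. The correlation of $S$ and $Z$ is therefore at least $1/2$ in absolute value. Their covariance is $(\tau R)^{-1/2}[\Psi,v]$, so

$$s\le C(\tau R)^{-1/2}|v|_\xi .$$

This bound also holds when $s=0$. It gives $|[n_j,v]|\le\tau s\le C\varepsilon|v|_\xi$. Taking the product of the formula for $v$ with $v$, we get $|v|_\xi\le\mu\chi|f_0|_\xi+C\varepsilon$.

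Thus splitting the union of classes 1 and 2 as $\pi$ does lowers $W_\beta/p$ by

$$\frac{|v|_\xi^2}\chi\le\mu^2\chi|f_0|_\xi^2+C\varepsilon\le\frac{4\mu^2}{m_1+m_2}|f_0|_\xi^2+C'\varepsilon .$$

Here we used $\chi=4/(m_1+m_2)+O(\tau^2)$ and $\tau^2\le\varepsilon$.

Split the same union according to the sign $Y_i$ instead. This sign is independent of $\zeta$, so it divides the noise in the union into two parts with equal masses and equal integrals. This split lowers $W_\beta/p$ by exactly $4\mu^2|f_i|_\xi^2/(m_1+m_2)$. The optimality of $\pi$ gives (16).

*Step 5: the overshoot.* We have $r^{-1}\sum_iu_i(s)u_i(t)=b^{-1}\sum_a\cos\{\theta_a(s)-\theta_a(t)\}$. In particular, $r^{-1}\sum_i\|f_0u_i\|^2=\|f_0\|^2$. By (10) and (16),

$$\frac1r\sum_{i=1}^r|f_0u_i|_\xi^2\le\frac{\|f_0\|^2\,(|f_0|_\xi^2+C\varepsilon)}{\|f_0\|^2-10\varepsilon}\le|f_0|_\xi^2+C'\varepsilon . \tag{17}$$

Define the kernel

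$$F(s,t)=\frac{2\ell}{\delta^2}\,f_0(s)f_0(t)\sum_{a=1}^b\big[1-\cos\{\theta_a(s)-\theta_a(t)\}\big].$$

We check the hypotheses of lemma 3. As $R\to\infty$, the linear part of $\theta$ is negligible:

$$\ell\delta^{-2}|\theta(s)-\theta(t)|^2=|w(s)-w(t)|^2+o(|s-t|),$$

uniformly on $[0,1]^2$. In particular, $|\theta(s)-\theta(t)|^2\le2\delta^2$ when $|s-t|\le\ell$. Moreover, $|f_0-1|\le\delta$ and $(1-x^2/12)x^2\le2(1-\cos x)\le x^2$. By lemma 4, $F$ satisfies the hypotheses for small $\delta$ and large $R$. The condition on empty cells was proved in step 3. Lemma 3 therefore gives

$$\frac1r\sum_{i=1}^r|f_0u_i|_\xi^2-|f_0|_\xi^2=-\frac{\delta^2}{2b\ell p}\sum_l\iint F(s,t)\lambda_l(s)\lambda_l(t)\,ds\,dt\ \ge\ \frac{c_d\delta^2}{2bA}\cdot\frac Rp .$$

Comparing with (17), we obtain $p\ge c'R^{5/3}$, where $c'>0$ depends only on $d$ and $k$.

Given $K$, take $R=\lceil C'K^{3/5}\rceil$. Choose $C'=C'(d,k)$ so large that all the preceding steps apply and $K+d+1<\min(\eta R^2,c'R^{5/3})$. Then (12) fails for every sequence of at most $K$ knots and every output. After normalizing the masses and the variance, the excess is at least a constant times $R^{-2/3}$, hence at least $c_{d,k}K^{-2/5}$. $\square$
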